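\documentclass{scrartcl}
\usepackage{amsmath,amssymb}
\usepackage[T1]{fontenc}
\newcommand{\N}{\mathbb{N}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\EXP}{\mathbf{E}}
\newcommand{\PROB}{\mathbf{P}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\dist}{\mathrm{dist}}
\newcommand{\eps}{\varepsilon}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\allowdisplaybreaks

\begin{document}

\begin{center}
{\LARGE\bfseries On the rate of convergence of infinitely wide\\[1mm]
Bayesian neural networks}

\vspace{0.5cm}
Claude. Autonomous unpublished manuscript
\end{center}

\noindent\textbf{Abstract}\\
Nonparametric regression with infinitely wide deep ReLU networks as priors is
studied. When every neuron has its own random variance, the infinite-width
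limits are indexed by a Gaussian component $a$ and a L\'evy measure $\rho$. It
is shown that the tempered posterior of a nondegenerate limit can contract at a
dimension-free polynomial rate in hierarchical composition models if and only
if $a=0$ and the Blumenthal--Getoor index of $\rho$ is less than one. The
horseshoe limit, and the $\alpha$-stable limit for every $\alpha<2$, attain the
minimax rate up to a logarithmic factor. The depth is fixed and the prior does
not depend on the sample size.

\section{Introduction}

\subsection{Scope of this article}
Neal (1996) argued that a Bayesian neural network should not be tailored to the
sample size, and should have infinitely many neurons. He also found a drawback.
With Gaussian weights the limit is a Gaussian process, in which no single neuron
represents a feature of the data. As a remedy he proposed heavy-tailed weights.
The resulting non-Gaussian limits are by now well understood as probability
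distributions. It has remained open whether they regain the main statistical
advantage of finite deep networks, namely rates of convergence for compositional
functions that do not deteriorate with the input dimension. This article decides
the question for ReLU networks and for every pair $(a,\rho)$ in the
classification of infinite-width limits by Lee et al.\ (2023).

\subsection{Nonparametric regression}
Let $(X,Y)$ take values in $[0,1]^d\times\R$. We observe independent copies
$(X_1,Y_1),\dots,(X_n,Y_n)$ and want to recover $m(x)=\EXP\{Y\mid X=x\}$. In the
upper bounds the distribution of $X$ is arbitrary and the noise is sub-Gaussian:
\begin{equation}\label{noise}
\EXP\{e^{t(Y-m(X))}\mid X\}\le e^{s^2t^2/2}\qquad(t\in\R).
\end{equation}
For $m$ we use the hierarchical composition model of Schmidt-Hieber (2020), in
the form given by Kohler and Langer (2021).

\begin{definition}
A function $\varphi:\R^K\to\R$ is $p$-smooth if it is $q=\lceil p\rceil-1$ times
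continuously differentiable and its derivatives of order $q$ are H\"older
continuous with exponent $p-q$. Let $\cP\subset[1,\infty)\times\N$ be finite and
nonempty. The class $\cH(0,\cP)$ consists of the $d$ coordinate functions. The
class $\cH(\kappa+1,\cP)$ consists of all $\varphi(m_1,\dots,m_K)$ where
$(p,K)\in\cP$, $\varphi$ is $p$-smooth and $m_1,\dots,m_K\in\cH(\kappa,\cP)$.
\end{definition}

Our benchmark is
\[
\phi_n=\max_{(p,K)\in\cP}\Big(\frac{\log n}{n}\Big)^{\frac{2p}{2p+K}} .
\]
If all $K$ are at most $d$, then by Stone (1982) no estimate can improve on this
rate by more than the logarithmic factor.

\subsection{Guessing a finite network inside an infinite one}
The upper bounds rest on the principle that Kohler and Krzy\.zak (2023) call
representation guessing. They construct a sparse Transformer that still
approximates well when its weights are disturbed by $n^{-c}$. A random network
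falls into this neighbourhood with a probability that is exponentially small in
the number of relevant weights. A convex combination of random networks, with
weights fitted to the data, then exploits the rare good draws without paying for
the total number of draws.

A posterior is also a data-dependent convex combination of random networks, so
the principle applies if the probability of a good guess can be bounded. Kohler
and Krzy\.zak remove the irrelevant weights by pruning. In an infinitely wide
network this is impossible. Infinitely many superfluous neurons feed into each
relevant one, and making all of them negligible is far too unlikely.

We therefore leave the superfluous neurons in place and make them
\emph{linear}. If the signal in a layer is small compared with a constant
present in that layer, almost no neuron of the next layer changes sign as $x$
varies. The outputs of all superfluous neurons then stay close to a subspace
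whose dimension is proportional to the width of the relevant network. It remains
to guess weights that are almost orthogonal to this subspace, and this costs no
more than guessing the relevant weights.

\subsection{Main results}
Let $\beta(\rho)\in[0,1]$ be the Blumenthal--Getoor index of $\rho$, and let
$R_n$ be the truncated squared error of a draw from the tempered posterior.
\begin{itemize}
\item If $a=0$, $\rho\ne0$ and $\beta(\rho)<1$, then for every $\delta>0$ and
every large enough fixed depth, $R_n=O(\phi_n+n^{-1+\beta(\rho)+\delta})$.
\item If moreover $\rho$ has a polynomial upper tail, then $R_n=O(\phi_n)$.
\item If $a>0$ or $\beta(\rho)=1$, then at no depth and for no regression
function is $R_n=O(n^{-c})$ with $c>3/(d+3)$, provided $X$ has a bounded density.
\end{itemize}
The first two statements follow from a general bound on the cost of guessing a
given finite ReLU network inside the infinite one.

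\subsection{Discussion of related results}
Infinite-width limits with independent stable weights were derived by Der and
Lee (2005) and Peluchetti, Favaro and Fortini (2020). The closest work to ours
is Lee et al.\ (2023). They attach a random variance to every neuron, as in the
horseshoe networks of Ghosh, Yao and Doshi-Velez (2019), and identify the
resulting limits. They show that $\rho\neq0$ makes the limit non-Gaussian and
that $a=0$ makes the network compressible. Apollonio, Franzina and Torrisi
(2025) study posteriors of networks with such dependent weights. Lor\'ia and
Bhadra (2025) use one stable scale per layer and show that the posterior of the
features depends on the data. Vaintrob and H\"anni (2026) compare learnability
from polynomially many samples at infinite and at polynomial width, in a
mean-field scaling on the Boolean cube. We know of no earlier contraction rate
for the limits of Lee et al.\ with $\rho\ne0$.

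For Gaussian process priors, Giordano, Ray and Schmidt-Hieber (2022) prove
polynomial suboptimality on compositional classes. Our lower bound is specific
to ReLU networks, but it covers non-Gaussian limits whose kernel is learned from
the data, and it holds for every $m$.

Near-minimax contraction is known for priors designed for that purpose. Examples
are sparse networks (Polson and Ro\v{c}kov\'a (2018)), fully connected networks
of suitable size (Kong and Kim (2024)) and deep Gaussian processes (Finocchio
and Schmidt-Hieber (2023)). For recent work see Agapiou, Castillo and Egels
(2026) and Nguyen, Westerhout and Arbel (2026). The result closest to our upper
bound is that of Castillo and Egels (2024), who obtain $\phi_n$, with a higher
power of $\log n$, for tempered posteriors of over-parametrized networks with
heavy-tailed weights. Their depth and width grow with $n$, and superfluous
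weights are suppressed by deterministic factors that decay faster than any
polynomial. Deterministic decay is also used in the infinite networks of Sell
and Singh (2023). Our priors are limits of networks with identically distributed
neurons, and the sum of the variances may converge at an arbitrarily slow
polynomial rate.

Buzaglo et al.\ (2024) bound the probability that a random quantized network
imitates a narrow one. They switch off superfluous neurons one at a time, at a
cost that grows with the width. That a large bias makes a ReLU neuron linear is
folklore. What is needed here is to do this for all superfluous neurons at once,
without conditioning on their incoming weights.

\subsection{Notation}
We write $\sigma(t)=\max\{t,0\}$, applied to vectors componentwise. The symbol
$|\cdot|$ stands for the Euclidean, $\ell_2$ or Frobenius norm, and
$\|V\|_q=(\EXP|V|^q)^{1/q}$ for a random vector $V$. The Kullback--Leibler
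divergence is $\KL$, and $\Sigma\succeq\Sigma'$ means that $\Sigma-\Sigma'$ is
positive semidefinite. The class $\cG(L,N,B)$, where $N\ge d$ and $B\ge1$,
consists of the ReLU networks $\R^d\to\R$ with $L$ hidden layers of at most $N$
neurons and all weights and biases in $[-B,B]$.

The letters $c$ and $C$ denote positive constants that may change from line to
line. They may depend on $d$, the depth, the prior and the other fixed
parameters of a statement, but never on $n$, $\eps$, $N$, $B$ or $x$.

\subsection{Outline}
Section \ref{se2} defines the priors and posteriors, and Section \ref{se3}
states the upper and lower bounds. Section \ref{se4} bounds the cost of guessing
a finite network. Section \ref{se5} proves the two main theorems. Auxiliary
lemmas are proved in the supplement.

\section{Definition of the estimate}\label{se2}

\subsection{Topology of the networks}
A network with $L$ hidden layers of width $H$ computes $f=h_{L+1,1}$, where
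\begin{equation}\label{finite}
h_{1,j}(x)=Z_{1,j}^{(0)}+\sum_{i=1}^dZ_{1,j}^{(i)}x^{(i)},\qquad
h_{\ell+1,j}(x)=Z_{\ell+1,j}^{(0)}
+\sum_{i=1}^{H}Z_{\ell+1,j}^{(i)}\sqrt{\lambda_{\ell,i}}\,\sigma(h_{\ell,i}(x)).
\end{equation}
The $Z_{\ell,j}^{(i)}$ are standard normal, the variances $\lambda_{\ell,i}\ge0$
have a common law depending on $H$, and all these variables are independent.

\subsection{The infinite-width limits}
If $\sum_{i\le H}\lambda_{\ell,i}$ converges in law as $H\to\infty$, the limit
is a constant $a\ge0$ plus the sum of the points of a Poisson process on
$(0,\infty)$, whose intensity $\rho$ satisfies $\int\min\{t,1\}\rho(dt)<\infty$.
We exclude the degenerate case $(a,\rho)=(0,0)$. Lee et al.\ (2023, Section 5)
identify the limit of the network as the following process, which we take as a
definition. Their variance constants are set to one.

Let $k_0(x,y)=1+\langle x,y\rangle$. For $\ell=1,\dots,L$ let
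$\lambda_{\ell,1}\ge\lambda_{\ell,2}\ge\dots$ be the points of an independent
Poisson process with intensity $\rho$, padded with zeros if there are finitely
many. Given these points and the earlier layers, let $h_{\ell,1},h_{\ell,2},\dots$
be independent centered Gaussian processes with covariance $k_{\ell-1}$, and put
\begin{equation}\label{kernel}
k_\ell(x,y)=1+a\,\EXP\{\sigma(h_{\ell,1}(x))\sigma(h_{\ell,1}(y))\mid k_{\ell-1}\}
+\sum_{j\ge1}\lambda_{\ell,j}\sigma(h_{\ell,j}(x))\sigma(h_{\ell,j}(y)).
\end{equation}
Given the hidden layers, $f$ is a centered Gaussian process with covariance
$k_L$. The prior $\Pi$ is the law of $f$. Since $\sum_j\lambda_{\ell,j}<\infty$,
Kolmogorov's criterion shows by induction on $\ell$ that all these processes
have H\"older continuous versions on $[0,1]^d$.

Write $\bar\rho(t)=\rho([t,\infty))$. The Blumenthal--Getoor index is
\[
\beta(\rho)=\inf\Big\{\beta>0:\ \sup_{0<t\le1}t^\beta\bar\rho(t)<\infty\Big\}\in[0,1].
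\]
We say that $\rho$ has a \emph{polynomial tail} if for some $c_0>0$
\begin{equation}\label{tail}
\rho([t,2t])\ge t^{-c_0}\qquad\mbox{for all sufficiently large }t.
\end{equation}

\subsection{Definition of the posterior}
For $\tau>0$ let
\[
\Pi_n(df)\ \propto\ \exp\Big(-\frac1{2\tau^2}\sum_{i=1}^n(Y_i-f(X_i))^2\Big)\,\Pi(df).
\]
For $N(0,s^2)$ noise, $\tau=s$ gives the ordinary posterior and $\tau>s$ a
tempered one. We measure contraction by
\[
R_n=\EXP\int\min\{|f(X)-m(X)|^2,1\}\,\Pi_n(df),
\]
where $X$ is independent of the data. If $|m|\le c_1$, the posterior mean of $f$
truncated to $[-c_1,c_1]$ has expected squared $L_2$ error at most
$\max\{1,4c_1^2\}R_n$.

\section{Main results}\label{se3}

\begin{theorem}\label{th1}
Let $a=0$ and $\beta(\rho)<1$. Assume (\ref{noise}) and $m\in\cH(\kappa,\cP)$.

\noindent\textbf{a)} Let $\tau>s$. For every $\delta>0$ there is an $L^*$,
depending only on $\delta$, $\beta(\rho)$, $\kappa$ and $\cP$, such that for
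every depth $L\ge L^*$ and all $n\ge2$
\[
R_n\le C\big(\phi_n+n^{-1+\beta(\rho)+\delta}\big).
\]
\textbf{b)} Let $\tau>s$ and let $\rho$ have a polynomial tail. There is an
$L^*$, depending only on $\beta(\rho)$, $\kappa$ and $\cP$, such that for every
depth $L\ge L^*$ and all $n\ge2$
\[
R_n\le C\phi_n .
\]
\textbf{c)} Let the noise be $N(0,s^2)$ and independent of $X$, and let $\tau=s$.
Let $\hat m_t(x)$ be the median of the predictive distribution
$\int N(f(x),s^2)\,\Pi_t(df)$. Then a) and b) hold with $R_n$ replaced by
$\frac1n\sum_{t=0}^{n-1}\EXP\min\{|\hat m_t(X)-m(X)|^2,1\}$.
\end{theorem}

\begin{theorem}\label{th2}
Let $X$ have a bounded density and let $\EXP Y^2<\infty$. Let $m$, $L\ge1$ and
$\tau>0$ be arbitrary.

\noindent\textbf{a)} If $a>0$, then $R_n\ge c\,n^{-3/(d+3)}$ for all large $n$.

\noindent\textbf{b)} If $0<\beta<\beta(\rho)$, then
$R_n\ge c\,n^{-3/(d+3)-6L(1-\beta)/\beta}$ for infinitely many $n$.
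\end{theorem}

Taking $d$ large and $\beta$ close to one in Theorem \ref{th2} gives the
classification.

\begin{corollary}\label{co1}
Fix $\kappa$, $\cP$ and $\tau>s$. The following are equivalent.
\begin{itemize}
\item[(i)] There are a depth $L$ and an exponent $\vartheta>0$ such that
$R_n=O(n^{-\vartheta})$ for every $d$ and every distribution satisfying
(\ref{noise}) and $m\in\cH(\kappa,\cP)$.
\item[(ii)] $a=0$ and $\beta(\rho)<1$.
\end{itemize}
\end{corollary}

\begin{remark}
The $\alpha$-stable limit has $a=0$ and $\rho(dt)=c\,t^{-1-\alpha/2}dt$ with
$0<\alpha<2$, and the horseshoe limit is the case $\alpha=1$. These attain
$\phi_n$ by Theorem \ref{th1} b). The limits with Bernoulli or beta variances in
Lee et al.\ (2023, Section 1) have $a=0$ and $\beta(\rho)=0$, and attain $\phi_n$
by part a). The prior involves $\kappa$ and $\cP$ only through the requirement
$L\ge L^*$, so one prior adapts to all models for which it is deep enough.
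\end{remark}

\begin{remark}
Neither non-Gaussianity nor compressibility is sufficient for a dimension-free
rate. Depth is also needed. In the stable case the proof gives
\[
L^*=\max\Big\{L_0+1,\ \frac{2\alpha}{2-\alpha}\min_{(p,K)\in\cP}\frac pK\Big\},
\]
with $L_0$ depending only on $\kappa$ and $\cP$. By Theorem \ref{th2} b), a depth
of order $1/(2-\alpha)$ is necessary, as $\alpha\to2$, for the rate $\phi_n$ to
hold in all dimensions.
\end{remark}

\begin{remark}\label{re3}
Parts a) and b) of Theorem \ref{th1} remain true if $\Pi$ is replaced by the
empirical distribution of any number $T\ge e^n$ of independent draws from $\Pi$.
The estimate is then a finite convex combination of random networks, as in
Kohler and Krzy\.zak (2023). The theorem also has a version for the finite
networks (\ref{finite}) that is uniform over all widths $H\ge n$. Both are shown
in Section \ref{seA4}.
\end{remark}

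\begin{remark}
For the ordinary posterior we prove the lower bounds and the averaged bound c),
but not contraction at each $n$. Theorem \ref{th2} concerns the posterior
distribution and makes no claim about its mean. The cost of computing the
posterior is not considered.
\end{remark}

\section{A general result}\label{se4}

In this section $a=0$, and for some $\beta\in(0,1)$
\begin{equation}\label{index}
\bar\rho(t)\le Ct^{-\beta}\quad(0<t\le1).\qquad
\mbox{We put}\quad\gamma=\frac{2\beta}{1-\beta}.
\end{equation}
A successful guess is described by a distribution $Q$, and $\KL(Q,\Pi)$ plays
the role of minus the logarithm of its probability.

\begin{theorem}\label{th3}
In each of the following cases, for all sufficiently small $\eps>0$, there is a
distribution $Q$ with
\[
\sup_{x\in[0,1]^d}\int|f(x)-g(x)|^2\,Q(df)\le C\eps^2
\]
and with the stated divergence.

\noindent\textbf{a)} If (\ref{tail}) holds, $L\ge2$ and $g\in\cG(L-1,N,B)$, then
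\[
\KL(Q,\Pi)\le C\big(N^2\log(NB/\eps)+\eps^{-\gamma/L}\big).
\]
\textbf{b)} Let $\delta,A,c_1>0$ and $L_0\in\N$, and let $L$ exceed a number
depending only on $\delta$, $A$, $L_0$ and $\gamma$. If $g\in\cG(L_0,N,B)$ with
$NB\le\eps^{-A}$ satisfies
\begin{equation}\label{stable}
|g(x)|\le c_1,\qquad|g(y)-g(x)|\le c_1(\eps+|y-x|)\qquad(x\in[0,1]^d,\ y\in\R^d),
\end{equation}
then
\[
\KL(Q,\Pi)\le C\big(N^2\log(1/\eps)+\eps^{-\gamma-\delta}\big).
\]
\end{theorem}

\begin{remark}
The first term is the cost of guessing the weights of $g$ in a finite network of
the right size. The second term is the entire price of infinite width. With a
polynomial tail it can be made an arbitrarily small power of $1/\eps$ by
increasing the depth.
\end{remark}

For $a=0$ the prior is an actual network with countably many neurons per layer.
Let the $Z_{\ell,j}$ be independent sequences of independent standard normal
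variables. For $z\in\ell_2$ write $Z\cdot z=\sum_iZ^{(i)}z^{(i)}$, which converges
almost surely. Since $\sigma$ is positively homogeneous, we may take
\[
\Phi_0(x)=(1,x),\qquad
\Phi_\ell(x)=\Big(1,\big(\sigma(\sqrt{\lambda_{\ell,j}}\,Z_{\ell,j}\cdot\Phi_{\ell-1}(x))\big)_{j\ge1}\Big),
\qquad f(x)=Z_{L+1,1}\cdot\Phi_L(x).
\]
Indeed, $k_\ell(x,y)=\langle\Phi_\ell(x),\Phi_\ell(y)\rangle$ then satisfies
(\ref{kernel}).

A \emph{template} is a finite network with widths $N_0=d,N_1,\dots,N_L$ and
$N_{L+1}=1$, matrices $W_\ell\in\R^{N_\ell\times N_{\ell-1}}$ and biases
$b_\ell\in\R^{N_\ell}$. We call the first $N_\ell$ neurons of layer $\ell$ of the
infinite network \emph{relevant} and the others \emph{superfluous}, and split
\[
\Phi_\ell(x)=(1,u_\ell(x),v_\ell(x)),\qquad u_\ell(x)\in\R^{N_\ell}.
\]
Here $u_0(x)=x$ and $v_0$ is empty. Fix $t_0>0$ with $\rho([t_0,2t_0])>0$. The
next lemma, proved in Section \ref{seA1}, describes a successful guess of the
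template.

\begin{lemma}\label{le1}
Take a template with all widths at most $N$, numbers $\nu,\eta\in(0,1]$, and
$t_1\ge t_0$. Let $M\ge2$ be an upper bound for $N$, $1/\eta$, $t_1$,
$1/\rho([t_1,2t_1])$ and all $|(b_\ell,W_\ell)|$. There is a law of the variances
and weights, under which $f$ has a distribution $Q$, with the following
properties. First,
\begin{equation}\label{cost}
\KL(Q,\Pi)\le C\Big(\nu^{-\gamma}+N^2\log M+\frac{|(b_1,W_1)|^2}{t_1}
+\sum_{\ell=2}^{L+1}|(b_\ell,W_\ell)|^2\Big).
\end{equation}
Second, the relevant neurons follow the template up to errors $e_\ell$,
\[
u_\ell(x)=\sigma\big(b_\ell+W_\ell u_{\ell-1}(x)+e_\ell(x)\big),\qquad
f(x)=b_{L+1}+W_{L+1}u_L(x)+e_{L+1}(x),
\]
and $|e_\ell(0)|\le\eta$ almost surely. Third, fix $x\in[0,1]^d$, and for
$q\in\{2,3\}$ put
\[
\mu_{\ell,q}=\|u_\ell(x)-u_\ell(0)\|_q,\qquad
\omega_{\ell,q}=\|v_\ell(x)-v_\ell(0)\|_q .
\]
Then there are numbers $0\le r_\ell\le\omega_{\ell,2}$ such that
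\begin{align}
\omega_{\ell,q}&\le2\nu(\mu_{\ell-1,q}+\omega_{\ell-1,q}),\label{i1}\\
\mu_{\ell,q}&\le|W_\ell|\mu_{\ell-1,q}+C\sqrt{N_\ell}\,\omega_{\ell-1,q}+2\eta,\label{i2}\\
\|e_\ell(x)\|_2&\le C\sqrt{N_\ell}\,r_{\ell-1}+\eta,\label{i3}\\
r_\ell&\le\nu\big(r_{\ell-1}+2(\mu_{\ell-1,3}+\omega_{\ell-1,3})^{3/2}R^{-1/2}\big).\label{i4}
\end{align}
In (\ref{i4}), $R>0$ is any number with $|\Phi_{\ell-1}(0)|\ge R$ almost surely,
and $R=1$ is always allowed. The constants depend only on $d$, $L$, $\beta$ and
$\rho$.
\end{lemma}

The exponent $3/2$ in (\ref{i4}) expresses the linearization. A signal that is
small compared with $R$ creates noise of smaller order than the signal itself.

\medskip\noindent\textbf{Proof of Theorem \ref{th3}.}
Let $(b_i',W_i')$ be the affine maps of $g$, and let $y_i(x)$ be its vector of
activations in layer $i$, with $y_0(x)=x$. Let $D\ge1$ bound all $|(b_i',W_i')|$.
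By homogeneity, for every $S>0$,
\begin{equation}\label{homog}
SD^{-i}y_i=\sigma\big(SD^{-i}b_i'+D^{-1}W_i'\,(SD^{-(i-1)}y_{i-1})\big).
\end{equation}

\smallskip\noindent\emph{Step 1: part a).}
We use the polynomial tail to create a large constant in the first layer. Put
\[
D=2NB,\quad S=D^L\sqrt N/\eps,\quad R=(N^{L/2}S)^3/\eps^2,\quad
\nu=\eps^{1/L},\quad\eta=\eps/L .
\]
The template is chosen so that, without errors, its hidden layer $i+1$ holds
$(SD^{-i}y_i(x),2R)$ for $i=0,\dots,L-1$. The first layer is $x\mapsto(Sx,2R)$.
Each later hidden layer has zero bias, copies the last coordinate and implements
(\ref{homog}) by the block
\[
\big(D^{-1}W_i',\ (2R)^{-1}SD^{-i}b_i'\big),
\]
whose norm is at most one. The output layer is this block for $i=L$, multiplied
by $\eps/\sqrt N$. The template has width at most $N+1$ and computes $g$ exactly.
Also $|W_\ell|\le2$ for $2\le\ell\le L$, and $|W_{L+1}|\le\eps/\sqrt N$.

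Apply Lemma \ref{le1} with $t_1=R^2$. By (\ref{tail}) we can take
$\log M\le C\log(NB/\eps)$, so (\ref{cost}) is the asserted bound on the
divergence.

By (\ref{i1}) and (\ref{i2}), $\mu_{\ell,3}+\omega_{\ell,3}\le CN^{L/2}S$ for all
$\ell\le L$. For $\ell\ge1$ the last coordinate of $u_\ell(0)$ is at least
$2R-L\eta\ge R$. Hence (\ref{i4}) gives $r_\ell\le\nu(r_{\ell-1}+C\eps)$ for
$\ell\ge2$. Together with $r_1\le\omega_{1,2}\le C\nu$ this yields
\[
r_\ell\le C(\nu^\ell+\eps).
\]
By (\ref{i3}), $\|e_\ell(x)\|_2\le C\sqrt N$ for $\ell\le L$ and
$\|e_{L+1}(x)\|_2\le C\eps$. As $\sigma$ is $1$-Lipschitz, $u_L(x)$ is within
$C\sqrt N$ of its error-free value in $\|\cdot\|_2$. Therefore
\[
\|f(x)-g(x)\|_2\le(\eps/\sqrt N)\,C\sqrt N+C\eps\le C\eps .
\]

\smallskip\noindent\emph{Step 2: parameters for part b).}
Large variances may now be impossible, so we use the bias as the constant
($R=1$) and make the signal small. The template attenuates $x$, evaluates $g$ at
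small amplitude and amplifies the result.

Adding $c_1$ to $g$ and subtracting it in the output bias, we may assume that
$g\ge0$ on $[0,1]^d$. For small $\eps$ we can take $D=\eps^{-A-1}\ge N$. Put
\[
\theta=\eps^{\delta/(2\gamma+2)},\qquad\nu=\eps\theta^2,\qquad F=D^{L_0+1}.
\]
Let $J$ be the least integer with $S:=\theta^J\le\eps^2F^{-6}$. It depends only on
$\delta$, $A$, $L_0$ and $\gamma$. Put $S_*=S/F$, $\eta=\eps S_*$ and $t_1=t_0$, and
assume $L\ge4J+L_0+1$.

All layers below satisfy $|(b_\ell,W_\ell)|\le C/\theta$, and
$\log M\le C\log(1/\eps)$. Since $\nu^{-\gamma}$ and $\theta^{-2}$ are at most
$\eps^{-\gamma-\delta}$, the bound on the divergence follows from (\ref{cost}).

\smallskip\noindent\emph{Step 3: attenuation.}
For $\ell\le J$ let $N_\ell=d$, $b_\ell=0$ and $W_\ell=\theta I$. Induction with
(\ref{i1}), (\ref{i2}) and (\ref{i4}) gives
\[
\mu_{\ell,3}\le C\theta^\ell,\qquad\omega_{\ell,3}\le C\eps\theta^{\ell+1},\qquad
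r_\ell\le C\theta^{3\ell/2}.
\]
Using $r_{\ell-1}\le\omega_{\ell-1,3}$ in (\ref{i3}), we get
$\|e_\ell(x)\|_2\le C\eps\theta^\ell$. Since $x$ has nonnegative coordinates, it
follows that $y=u_J(x)/S$ satisfies
\begin{equation}\label{yx}
\|y-x\|_2\le C\eps .
\end{equation}

\smallskip\noindent\emph{Step 4: evaluation of $g$.}
For $i=1,\dots,L_0+1$, layer $J+i$ has the affine map $(SD^{-i}b_i',D^{-1}W_i')$.
Layer $\ell_1=J+L_0+1$ thus has one relevant neuron. The next $J$ layers, up to
$\ell_2=\ell_1+J$, copy this neuron with weight one. Without errors after layer
$J$, its value would be $S_*\sigma(g(y))$.

For $J<\ell\le\ell_2$ we have $|W_\ell|\le1$, and at most $L_0$ of these layers
have more than one relevant neuron. So (\ref{i1}) and (\ref{i2}), then
(\ref{i4}), and then (\ref{i3}) give
\[
\mu_{\ell,3}+\omega_{\ell,3}\le CF^{1/2}S,\qquad r_\ell\le CF^{3/4}S^{3/2},\qquad
\|e_\ell(x)\|_2\le CF^2S^{3/2}+\eta\le C\eps S_* .
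\]
With (\ref{stable}) and (\ref{yx}) we conclude that
\[
\|u_\ell(x)-S_*g(x)\|_2\le C\eps S_*\qquad(\ell_1\le\ell\le\ell_2).
\]
This holds also for $x=0$, so $\mu_{\ell,2}\le CS_*$ in these layers. Applying
(\ref{i1}) $J$ times with $q=2$, and using $\nu^J\le S$, we obtain
\[
\omega_{\ell_2,2}\le C\nu S_*+C\nu^JF^{1/2}S\le C\eps S_* .
\]

\smallskip\noindent\emph{Step 5: amplification.}
Put $S_{\ell_2}=S_*$. For $\ell_2<\ell\le L+1$ put
$S_\ell=\min\{1,S_{\ell-1}/\theta\}$, and let layer $\ell$ have one relevant neuron
with weight $S_\ell/S_{\ell-1}$. We claim that for all $x$ and $\ell_2\le\ell\le L$
\[
\|u_\ell(x)-S_\ell g(x)\|_2\le C\eps S_\ell,\qquad\omega_{\ell,2}\le C\eps S_\ell .
\]
Step 4 is the case $\ell=\ell_2$. Suppose the claim holds for $\ell-1$. Then
(\ref{i3}) and $r_{\ell-1}\le\omega_{\ell-1,2}$ give
$\|e_\ell(x)\|_2\le C\eps S_{\ell-1}$, and the first inequality follows. Also
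$\mu_{\ell-1,2}\le CS_{\ell-1}$, so (\ref{i1}) and $\nu\le\eps$ give the second.

Finally, $S_*\ge S^2=\theta^{2J}$ and $L\ge\ell_2+2J$, so $S_L=1$. The same step for
the output layer gives $\|f(x)-g(x)\|_2\le C\eps$. \hfill$\Box$

\section{Proofs of Theorems \ref{th1} and \ref{th2}}\label{se5}

\subsection{Proof of Theorem \ref{th1}}\label{se51}
It suffices to treat large $n$. By Lemma \ref{le2} in the supplement, the errors
in a), b) and c) are at most $C\eps^2$ whenever there is a $Q$ with
\begin{equation}\label{goal}
\sup_x\int|f(x)-m(x)|^2\,Q(df)\le C\eps^2\qquad\mbox{and}\qquad
\KL(Q,\Pi)\le Cn\eps^2 .
\end{equation}
Let $\zeta=\max_{(p,K)\in\cP}K/p$, so that $\phi_n=(\log n/n)^{2/(2+\zeta)}$. For
$\eps^2\ge\phi_n$ let $g$ be the network of Lemma \ref{le3}. It is within $C\eps$
of $m$, and its width and weights satisfy
\[
N^2\log(NB/\eps)\le C\eps^{-\zeta}\log n\le Cn\eps^2 .
\]
It also satisfies (\ref{stable}), because $m$ is Lipschitz continuous on
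$[0,1]^d$.

For a), choose $\beta\in(\beta(\rho),1)$ and $\delta'>0$ with
$2/(2+\gamma+\delta')\ge1-\beta(\rho)-\delta$. This is possible since
$2/(2+\gamma)=1-\beta$. With $\eps^2=\max\{\phi_n,n^{-2/(2+\gamma+\delta')}\}$ we
have $\eps^{-\gamma-\delta'}\le n\eps^2$, and Theorem \ref{th3} b) gives
(\ref{goal}).

For b), take any $\beta$ satisfying (\ref{index}), for instance
$\beta=(1+\beta(\rho))/2$, and let $\eps^2=\phi_n$ and
$L\ge\max\{L_0+1,\gamma/\zeta\}$. Extend $g$ to $L-1$ hidden layers by means of
$t=\sigma(t)-\sigma(-t)$. Then $\eps^{-\gamma/L}\le\eps^{-\zeta}\le n\eps^2$, and
Theorem \ref{th3} a) gives (\ref{goal}). \hfill$\Box$

\subsection{Proof of Theorem \ref{th2}}
Write $X_0=X$, and let $\Sigma_\ell$ be the Gram matrix of $k_\ell$ on
$X_0,\dots,X_n$. Under the posterior, given the hidden layers, $f(X_0)$ is normal
with variance $\mathcal V(\Sigma_L)$, where
\[
\mathcal V(\Sigma)=\min\big\{z^T\Sigma z+\tau^2|z'|^2:\ z=(1,z'),\ z'\in\R^n\big\}
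\]
is the error of the best linear prediction. A normal variable $G$ with variance
$\mathcal V$ satisfies $\EXP\min\{(G-t)^2,1\}\ge c\min\{\mathcal V,1\}$ for every
$t$. So we have to bound $\mathcal V(\Sigma_L)$ from below.

Let $\tilde x=(1,x)$, and let $\Gamma$ be the Gram matrix of the kernel
$\EXP\,\sigma(Z\cdot\tilde x)\sigma(Z\cdot\tilde y)$ on the same points, with $Z$
standard normal in $\R^{d+1}$.

\smallskip\noindent\emph{Step 1: $\mathcal V(\Gamma)\ge cn^{-3/(d+3)}$ with
probability at least $1/2$.}
Let $t_{ij}\in(0,1]$ be the cosine of the angle between $\tilde X_i$ and
$\tilde X_j$. By Cho and Saul (2009),
\[
\Gamma_{ij}=|\tilde X_i||\tilde X_j|\,\chi(t_{ij}),\qquad
2\pi\chi(t)=\sqrt{1-t^2}+t(\pi-\arccos t).
\]
We have $\chi(0),\chi'(0)>0$ and $2\pi\chi''(t)=(1-t^2)^{-1/2}$. Hence the power
series of $\chi$ has nonnegative coefficients, and that of $t^{2k}$ is at least
$ck^{-5/2}$. Each matrix $(t_{ij}^k)_{i,j}$ is positive semidefinite with unit
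diagonal. The Cauchy--Schwarz inequality therefore gives, with
$k_*=\lceil n^{2/(d+3)}\rceil$,
\begin{equation}\label{series}
z^T\Gamma z\ge c\sum_{k\ge k_*}k^{-5/2}
\Big(|\tilde X_0|+\sum_{i=1}^nz_i|\tilde X_i|\,t_{0i}^{2k}\Big)^2 .
\end{equation}
On the unit cube $t_{0i}\le\exp(-c|X_i-X_0|^2)$. Since the density is bounded,
\[
\EXP\sum_{i=1}^nt_{0i}^{4k_*}\le Cnk_*^{-d/2}\le Ck_*^{3/2}.
\]
By Markov's inequality, with probability at least $1/2$, every sum over $i$ in
(\ref{series}) is at most $C_1|z'|k_*^{3/4}$ in absolute value, for all $z'$. If
this bound exceeds $1/2$, then $\tau^2|z'|^2\ge ck_*^{-3/2}$. Otherwise every
square in (\ref{series}) is at least $1/4$, and $z^T\Gamma z\ge ck_*^{-3/2}$.

\smallskip\noindent\emph{Step 2: part a).}
For $z,h\in\R^{n+1}$ we have
\begin{equation}\label{odd}
z^T\sigma(h)-z^T\sigma(-h)=z^Th .
\end{equation}
If $h\sim N(0,\Sigma)$, symmetry gives $\EXP(z^T\sigma(h))^2\ge z^T\Sigma z/4$. By
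(\ref{kernel}), $\Sigma_1\succeq a\Gamma$ and $\Sigma_\ell\succeq(a/4)\Sigma_{\ell-1}$
for all values of the hidden layers. So $\mathcal V(\Sigma_L)\ge c\mathcal V(\Gamma)$,
and a) follows from Step 1.

\smallskip\noindent\emph{Step 3: many small variances act like a Gaussian
component.}
Let $\beta<\beta(\rho)$. There are arbitrarily small $t$ with
$\bar\rho(t)\ge t^{-\beta}$. For such a $t$ put
\[
n=\lfloor(\bar\rho(t)/2)^{1/6}\rfloor,\qquad J=n^6,\qquad\Lambda=\min\{1,tJ\}.
\]
Since $t\ge\bar\rho(t)^{-1/\beta}$, we have $\Lambda\ge cn^{-6(1-\beta)/\beta}$. We
show that, for fixed $X_0,\dots,X_n$ and large $n$, the prior probability of
\begin{equation}\label{event}
\Sigma_L\succeq(\Lambda/80)^L\big(\Gamma-(2/n)I\big)
\end{equation}
is at least $1-e^{-cn^2}$.

The number of variances in $[t,\infty)$ in a layer is Poisson with mean at least
$2J$. So, outside an event of probability $Le^{-J/4}$,
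\[
\Sigma_\ell\succeq\frac\Lambda J\sum_{j=1}^J\sigma(h_{\ell,j})\sigma(h_{\ell,j})^T
\qquad(\ell=1,\dots,L),
\]
where $h_{\ell,j}$ now denotes the vector of values at $X_0,\dots,X_n$.

For $\ell=1$ the summands have mean $\Gamma$ and uniformly sub-exponential
entries. By Bernstein's inequality all entries of their average are within
$n^{-2}$ of those of $\Gamma$, except with probability $Cn^2e^{-cn^2}$. Then
$\Sigma_1\succeq\Lambda(\Gamma-(2/n)I)$.

For $\ell\ge2$ we condition on $\Sigma_{\ell-1}$ and use the small-ball argument of
Koltchinskii and Mendelson (2015). Consider the sets
\[
A_z=\big\{h:\ |z^T\sigma(h)|\ge\tfrac14(z^T\Sigma_{\ell-1}z)^{1/2}\big\}.
\]
A standard normal variable exceeds $1/2$ in absolute value with probability
greater than $0.6$. By (\ref{odd}) and symmetry, each $A_z$ has probability at
least $0.3$. The $A_z$ are preimages under $\sigma$ of unions of two half-spaces,
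so their $J$-th shatter coefficient is at most $(J+1)^{2n+4}$. By the
Vapnik--Chervonenkis inequality (Devroye, Gy\"orfi and Lugosi (1996), Theorem
12.5), every $A_z$ contains at least $0.2J$ of the $h_{\ell,j}$, except with
probability $8(J+1)^{2n+4}e^{-J/3200}$. Then
$\Sigma_\ell\succeq(\Lambda/80)\Sigma_{\ell-1}$. Combining the layers gives
(\ref{event}).

\smallskip\noindent\emph{Step 4: part b).}
Choose $C_2$ with $\Pi\{\sup_x|f(x)|\le C_2\}\ge1/2$. The density of the posterior
with respect to the prior, jointly for $f$ and the hidden layers, is at most
$2\exp(\sum_i(|Y_i|+C_2)^2/(2\tau^2))$. By Markov's inequality this is at most
$e^{Cn}$ with probability at least $3/4$. In that case (\ref{event}) has posterior
probability at least $1-e^{Cn-cn^2}\ge1/2$.

For $n\ge4/\tau^2$, (\ref{event}) implies
\[
\mathcal V(\Sigma_L)\ge(\Lambda/80)^L\big(\mathcal V(\Gamma)/2-2/n\big).
\]
With probability at least $1/4$, the density bound and the bound of Step 1 both
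hold. Hence $R_n\ge c\Lambda^Ln^{-3/(d+3)}$ for the infinitely many large $n$
obtained in Step 3. \hfill$\Box$

\appendix
\section{SUPPLEMENTARY MATERIAL}

\subsection{Guessing a template}\label{seA1}
\textbf{Proof of Lemma \ref{le1}.}
We generate the layers one after another. In each layer we condition first the
variances and then the incoming weights of the relevant neurons, given everything
generated before. The incoming weights of the superfluous neurons are never
conditioned. By the chain rule, the divergence of the resulting law from the
original one is the expected sum of the negative logarithms of the conditional
probabilities of these events. This sum bounds $\KL(Q,\Pi)$.

\smallskip\noindent\emph{Step 1: the variances.}
Put $t_\ell=t_0$ for $2\le\ell\le L$, and $\lambda_{L+1,1}=1$ for the output neuron.
Let $t_*=c\,\nu^{2/(1-\beta)}$, with $c$ so small that $t_*<\min\{t_0,1\}$ and, by
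(\ref{index}),
\[
\int_{(0,t_*)}t\,\rho(dt)\le\int_0^{t_*}\bar\rho(t)\,dt\le\nu^2/4 .
\]
In layer $\ell\le L$ we condition on the following event: exactly $N_\ell$
variances lie in $[t_\ell,2t_\ell]$, and all others are below $t_*$ and have sum at
most $\nu^2$. By the independence properties of the Poisson process and Markov's
inequality, its probability is at least
\begin{equation}\label{poisson}
\tfrac12\,e^{-\bar\rho(t_*)}\big(\rho([t_\ell,2t_\ell])/N_\ell\big)^{N_\ell}.
\end{equation}
Since $\bar\rho(t_*)\le C\nu^{-\gamma}$, these events contribute at most
$C(\nu^{-\gamma}+N\log M)$.

\smallskip\noindent\emph{Step 2: the subspaces.}
Freeze the superfluous neurons of layer $\ell$ in the state that they have at
$x=0$, and define
\[
A_\ell z=\Big(\sqrt{\lambda_{\ell,j}}\;1_{\{Z_{\ell,j}\cdot\Phi_{\ell-1}(0)>0\}}\;
Z_{\ell,j}\cdot z\Big)_{j>N_\ell}.
\]
For $z$ determined by the earlier layers, this is almost surely well defined, and
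the conditional mean of $|A_\ell z|^2$ is at most $\nu^2|z|^2$. Put
\[
U_0=\R^{1+d},\qquad V_\ell=A_\ell U_{\ell-1},\qquad U_\ell=\R^{1+N_\ell}\oplus V_\ell,
\]
where $A_\ell$ is applied to a basis and extended linearly. Then
$\dim U_\ell\le(\ell+1)(N+1)$. Because $v_\ell(0)=A_\ell\Phi_{\ell-1}(0)$, induction
gives $\Phi_\ell(0)\in U_\ell$. Let $P_\ell$ be the orthogonal projection onto
$U_\ell$, and put
\[
\Delta_\ell(x)=|\Phi_\ell(x)-P_\ell\Phi_\ell(x)|=\dist(v_\ell(x),V_\ell),\qquad
r_\ell=\|\Delta_\ell(x)\|_2 .
\]
Then $\Delta_\ell(x)\le|v_\ell(x)-v_\ell(0)|$. In particular
$r_\ell\le\omega_{\ell,2}$, $\Delta_\ell(0)=0$ and $\Delta_0=0$.

\smallskip\noindent\emph{Step 3: the relevant weights.}
Let $j\le N_\ell$, and let $w=(b_{\ell,j},W_{\ell,j},0)\in U_{\ell-1}$ be the
corresponding row of the template. Given the earlier layers, the component
$\bar Z$ of $Z_{\ell,j}$ in $U_{\ell-1}$ is a finite-dimensional standard normal
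vector, independent of the orthogonal component. We condition on
\[
|\sqrt{\lambda_{\ell,j}}\,\bar Z-w|\le\eta_0/|\Phi_{\ell-1}(0)|,
\]
where $\eta_0\le1$ is chosen in Step 4. The error of this neuron is
\begin{equation}\label{error}
e_{\ell,j}(x)=\big\langle\sqrt{\lambda_{\ell,j}}\,\bar Z-w,\ \Phi_{\ell-1}(x)\big\rangle
+\sqrt{\lambda_{\ell,j}}\,Z_{\ell,j}\cdot(I-P_{\ell-1})\Phi_{\ell-1}(x).
\end{equation}
Let $\psi_\ell=\Phi_\ell(x)-\Phi_\ell(0)$. Since $|\Phi_{\ell-1}(0)|\ge1$, the first
term is at most $\eta_0(1+|\psi_{\ell-1}|)$ in absolute value. The second term
vanishes for $\ell=1$ and for $x=0$. For $\ell\ge2$ it is conditionally centered
normal with standard deviation at most $C\Delta_{\ell-1}(x)$. Hence
$|e_\ell(0)|\le\sqrt N\eta_0$ and
\begin{equation}\label{eq}
\|e_\ell(x)\|_q\le C\sqrt{N_\ell}\,\|\Delta_{\ell-1}(x)\|_q
+\sqrt N\eta_0(1+\|\psi_{\ell-1}\|_q).
\end{equation}

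\smallskip\noindent\emph{Step 4: proof of (\ref{i1}), (\ref{i2}) and (\ref{i3}).}
We have
\[
|v_\ell(x)-v_\ell(0)|^2\le\sum_{j>N_\ell}\lambda_{\ell,j}(Z_{\ell,j}\cdot\psi_{\ell-1})^2 .
\]
The conditional $L_2$ norm of the right-hand side is at most
$\sqrt3\,\nu^2|\psi_{\ell-1}|^2$, which gives (\ref{i1}). Next,
\begin{equation}\label{udiff}
|u_\ell(x)-u_\ell(0)|\le|W_\ell|\,|u_{\ell-1}(x)-u_{\ell-1}(0)|+|e_\ell(x)|+|e_\ell(0)|.
\end{equation}
From (\ref{i1}), (\ref{eq}) and (\ref{udiff}) we get
$1+\|\psi_\ell\|_3\le(C_3M)^{\ell+1}$, with $C_3\ge1$ independent of $\eta_0$. Choose
$\eta_0=\eta(C_3M)^{-L-2}$. Then $|e_\ell(0)|$ and the last term of (\ref{eq}) are at
most $\eta$, and (\ref{i2}) and (\ref{i3}) follow.

\smallskip\noindent\emph{Step 5: proof of (\ref{i4}).}
Condition on the earlier layers and the variances. Write $z=\Phi_{\ell-1}(x)$,
$z_0=\Phi_{\ell-1}(0)$ and $\psi=z-z_0$. Since $A_\ell P_{\ell-1}z\in V_\ell$,
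\[
\Delta_\ell(x)\le|A_\ell(z-P_{\ell-1}z)|+|v_\ell(x)-A_\ell z| .
\]
The first term has conditional second moment at most $\nu^2\Delta_{\ell-1}(x)^2$.

Coordinate $j$ of $v_\ell(x)-A_\ell z$ vanishes unless $Z_{\ell,j}\cdot z$ and
$Z_{\ell,j}\cdot z_0$ have different signs. In that case its absolute value is
$\sqrt{\lambda_{\ell,j}}|Z_{\ell,j}\cdot z|\le\sqrt{\lambda_{\ell,j}}|Z_{\ell,j}\cdot\psi|$.
Project $Z_{\ell,j}$ onto a plane containing $z$ and $z_0$. The change of sign depends
only on the direction of the projection. It has probability $\vartheta/\pi$, where
$\vartheta$ is the angle between $z$ and $z_0$. The squared length of the projection
is independent of its direction and has mean $2$.

Moreover $\vartheta\le\pi|\psi|/|z_0|$. This is trivial if $|\psi|\ge|z_0|$, and
otherwise it follows from $\vartheta<\pi/2$ and $\sin\vartheta\le|\psi|/|z_0|$. So the
conditional mean of $|v_\ell(x)-A_\ell z|^2$ is at most $2\nu^2|\psi|^3/R$. Taking
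expectations proves (\ref{i4}).

\smallskip\noindent\emph{Step 6: proof of (\ref{cost}).}
Inscribing a cube shows that a ball with center $w'$ and radius $t$ in $\R^k$ has
standard normal measure at least
\[
\exp\big(-k\log(C\sqrt k(1+1/t))-|w'|^2-1\big).
\]
In Step 3 we have $k\le CN$, $w'=w/\sqrt{\lambda_{\ell,j}}$ and
$\log(1+1/t)\le C\log M+\log|\Phi_{\ell-1}(0)|$. Furthermore
$|u_\ell(0)|\le M|\Phi_{\ell-1}(0)|+1$ and $\|v_\ell(0)\|_2\le\|\Phi_{\ell-1}(0)\|_2$.
Thus $\|\Phi_\ell(0)\|_2\le(CM)^\ell$, and $\EXP\log|\Phi_\ell(0)|\le C\log M$ by
Jensen's inequality. Summing over the at most $(L+1)N$ relevant neurons and adding
the contribution of Step 1 gives (\ref{cost}). \hfill$\Box$

\subsection{Generalization error}
The following bounds are standard. For a) see Zhang (2006) and Alquier and Ridgway
(2020), and for b) see Barron (1987). We give the short proofs for our loss.

\begin{lemma}\label{le2}
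For any prior $\Pi$ and any distribution $Q$ put
\[
\mathcal E=\int\EXP|f(X)-m(X)|^2\,Q(df)+\KL(Q,\Pi)/n .
\]
\textbf{a)} If (\ref{noise}) holds and $\tau>s$, then $R_n\le C\mathcal E$.

\noindent\textbf{b)} In the setting of Theorem \ref{th1} c),
$\frac1n\sum_{t<n}\EXP\min\{|\hat m_t(X)-m(X)|^2,1\}\le C\mathcal E$.

\noindent The constants depend only on $s$ and $\tau$.
\end{lemma}

\noindent\textbf{Proof.}
Let $\mathcal L(f)=\sum_i[(Y_i-m(X_i))^2-(Y_i-f(X_i))^2]/(2\tau^2)$, so that
$d\Pi_n\propto e^{\mathcal L}d\Pi$. Jensen's inequality gives
\begin{equation}\label{evidence}
-\EXP\log\int e^{\mathcal L}d\Pi\le\KL(Q,\Pi)-\int\EXP\mathcal L\,dQ\le Cn\mathcal E .
\end{equation}

a) Let $\mathcal R(f)=\EXP\min\{|f(X)-m(X)|^2,1\}$, $c_2=(\tau^2-s^2)/(2\tau^4)$ and
$c_3=1-e^{-c_2}$. By (\ref{noise}),
\[
\EXP e^{\mathcal L(f)}\le\big(\EXP e^{-c_2|f(X)-m(X)|^2}\big)^n\le e^{-c_3n\mathcal R(f)}.
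\]
By Jensen's inequality,
\[
c_3n\int\mathcal R\,d\Pi_n\le\log\int e^{\mathcal L+c_3n\mathcal R}d\Pi
-\log\int e^{\mathcal L}d\Pi .
\]
The first term on the right has expectation at most zero, and (\ref{evidence})
bounds the second.

b) The marginal likelihood is the product of the predictive densities. So the
left-hand side of (\ref{evidence}) equals
\[
\sum_{t=0}^{n-1}\EXP\,\KL\Big(N(m(X),s^2),\int N(f(X),s^2)\,\Pi_t(df)\Big).
\]
The half-line $(-\infty,\hat m_t(X)]$ has probability $1/2$ under the second
distribution. Under the first, its probability differs from $1/2$ by at least
$c\min\{|\hat m_t(X)-m(X)|,1\}$. Pinsker's inequality completes the proof.
\hfill$\Box$

\subsection{Approximation error}
The next construction combines ideas of Yarotsky (2017), Lu et al.\ (2021) and Kohler
and Langer (2021). We include it because we need fixed depth together with
polynomially bounded weights.

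\begin{lemma}\label{le3}
Let $m\in\cH(\kappa,\cP)$ and $\zeta=\max_{(p,K)\in\cP}K/p$. There are $L_0$ and $A$,
depending only on $\kappa$ and $\cP$, with the following property. For all small
$\eps$ there is a $g\in\cG(L_0,N,B)$ with $N\le C\eps^{-\zeta/2}$, $NB\le\eps^{-A}$ and
\[
|g(y)-m(\bar y)|\le C\eps\qquad(y\in\R^d),
\]
where $\bar y$ is the point of $[0,1]^d$ nearest to $y$.
\end{lemma}

\noindent\textbf{Proof.}
Identities, minima, maxima, clipping and medians are computed exactly by ReLU
networks of fixed size. We clip the input to $[0,1]^d$, and the arguments of each
component $\varphi$ to a cube containing their true range. The components are
Lipschitz on these cubes, so the errors add up to a constant multiple of the largest
one. It therefore suffices to approximate one $p$-smooth $\varphi$. After rescaling,
we do this for $y\in[0,1/2]^K$, with width $O(J^K)$, where
$J=\lceil\eps^{-1/(2p)}\rceil$.

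\smallskip\noindent\emph{Step 1: products.}
On $[0,1]$ let $\xi$ be the piecewise linear interpolant of $t^2$ at the multiples of
$1/J$, and let $w(t)=\dist(Jt,\mathbb Z)$. Each is a network with one hidden layer of
$O(J)$ neurons, and
\[
t^2=\xi(t)-J^{-2}w(t)+J^{-2}w(t)^2 .
\]
Iterating this identity $\lceil p\rceil$ times computes $t^2$ with error at most
$J^{-2p}\le\eps$. By polarization, a fixed polynomial in bounded variables is
computed with error $C\eps$, width $O(J)$ and a depth depending only on its degree.

\smallskip\noindent\emph{Step 2: location.}
Add $j/((2K+1)J^2)$ to all coordinates of $y$, for $j=0,\dots,2K$, and call the result
$z\in[0,1)^K$. Call $j$ good if all coordinates of $J^2z$ have distance at least
$c_4=1/(4K+3)$ from $\mathbb Z$. Each coordinate rules out at most one $j$, so at least
$K+1$ values of $j$ are good. The network
\[
T(t)=\sum_{i=1}^{J-1}\big[\sigma(J(t-i)/c_4+1)-\sigma(J(t-i)/c_4)\big]
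\]
equals $\lfloor t\rfloor$ for all $t\in[0,J)$ at distance at least $c_4/J$ from
$\mathbb Z$. For good $j$, the numbers $i_k=T(Jz^{(k)})$ and $i_k'=T(J^2z^{(k)}-Ji_k)$
are therefore the first two digits of $z^{(k)}$ in base $J$. The two integers
$I=\sum_kJ^{k-1}i_k$ and $I'=\sum_kJ^{k-1}i_k'$ in $\{0,\dots,J^K-1\}$ identify the grid
cell of side $J^{-2}$ that contains $z$.

\smallskip\noindent\emph{Step 3: table lookup.}
Let $\iota(t)=\sigma(t+1)-2\sigma(t)+\sigma(t-1)$, which on $\mathbb Z$ is the indicator
of $0$. Any table with entries $|\Theta_{i,i'}|\le C_4$ satisfies
\[
\Theta_{I,I'}=-C_4+\sum_{i'}\sigma\Big(C_4+\sum_i\Theta_{i,i'}\,\iota(I-i)
-2C_4\big(1-\iota(I'-i')\big)\Big).
\]
This needs two hidden layers of width $O(J^K)$. We store in such tables the monomial
coefficients of the Taylor polynomials of $\varphi$ of degree $\lceil p\rceil-1$ at one
corner of each cell. These coefficients are bounded.

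\smallskip\noindent\emph{Step 4: conclusion.}
We evaluate the retrieved polynomial at $y$ by Step 1, treating its coefficients as
variables. For good $j$ the result is within $C(J^{-2p}+\eps)\le C\eps$ of $\varphi(y)$.
Since a majority of the $j$ are good, the same holds for the median of the $2K+1$
results. The depth depends only on $p$ and $K$, and all weights are at most a constant
times a power of $J$ whose exponent depends only on $p$ and $K$. \hfill$\Box$

\subsection{Finite combinations and finite width}\label{seA4}
We verify Remark \ref{re3}. Let $Q$ and $\eps$ be as in (\ref{goal}). For large $C$ the
set $G=\{f:\EXP|f(X)-m(X)|^2\le C\eps^2\}$ has $Q(G)\ge1/2$. Hence
$\Pi(G)\ge\frac14e^{-2\KL(Q,\Pi)}\ge e^{-Cn\eps^2}$. Among $T\ge e^n$ independent draws
from $\Pi$, a fraction of at least $\Pi(G)/2$ lies in $G$, except with probability
$4/(T\Pi(G))\le1/n$ for large $n$. Lemma \ref{le2} a), applied to the empirical prior
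and the uniform distribution on these draws, gives $R_n\le C\eps^2$.

For the finite network (\ref{finite}), let $\rho$ be $H$ times the law of
$\lambda_{1,1}$. Assume that (\ref{index}), a positive lower bound on $\rho([t_0,2t_0])$
and, for part b), (\ref{tail}) hold uniformly in $H$. This is the case for the horseshoe
variances $\lambda=U^2/H^2$ with $U$ standard Cauchy. The law of the variances enters the
proof only through (\ref{poisson}). If $N_\ell\le H$ and $\bar\rho(t_*)\le H/2$, the
multinomial formula gives the same bound with $e^{-2\bar\rho(t_*)}$ in place of
$e^{-\bar\rho(t_*)}$. In Section \ref{se51} both $N_\ell$ and $\bar\rho(t_*)$ are $o(n)$.
So Theorem \ref{th1}, with the $\beta$ of (\ref{index}) in place of $\beta(\rho)$, holds
uniformly over $H\ge n$.

\section*{References}
\begin{list}{}{\setlength{\leftmargin}{1.5em}\setlength{\itemindent}{-1.5em}
\setlength{\itemsep}{0pt}\setlength{\parsep}{1pt}}\small
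\item Agapiou, S., Castillo, I. and Egels, P. (2026). Leveraging tails for adaptation. arXiv:2606.20480.
\item Alquier, P. and Ridgway, J. (2020). Concentration of tempered posteriors and of their variational approximations. \emph{Ann. Statist.} 48.
\item Apollonio, N., Franzina, G. and Torrisi, G. L. (2025). Posterior Bayesian neural networks with dependent weights. arXiv:2507.22095.
\item Barron, A. R. (1987). Are Bayes rules consistent in information? In \emph{Open Problems in Communication and Computation}. Springer.
\item Buzaglo, G., Harel, I., Nacson, M. S., Brutzkus, A., Srebro, N. and Soudry, D. (2024). How uniform random weights induce non-uniform bias. \emph{ICML}.
\item Castillo, I. and Egels, P. (2024). Posterior and variational inference for deep neural networks with heavy-tailed weights. arXiv:2406.03369.
\item Cho, Y. and Saul, L. K. (2009). Kernel methods for deep learning. \emph{NIPS}.
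\item Der, R. and Lee, D. D. (2005). Beyond Gaussian processes: on the distributions of infinite networks. \emph{NIPS}.
\item Devroye, L., Gy\"orfi, L. and Lugosi, G. (1996). \emph{A Probabilistic Theory of Pattern Recognition}. Springer.
\item Finocchio, G. and Schmidt-Hieber, J. (2023). Posterior contraction for deep Gaussian process priors. \emph{J. Mach. Learn. Res.} 24.
\item Ghosh, S., Yao, J. and Doshi-Velez, F. (2019). Model selection in Bayesian neural networks via horseshoe priors. \emph{J. Mach. Learn. Res.} 20.
\item Giordano, M., Ray, K. and Schmidt-Hieber, J. (2022). On the inability of Gaussian process regression to optimally learn compositional functions. \emph{NeurIPS}.
\item Kohler, M. and Krzy\.zak, A. (2023). On the rate of convergence of an over-parametrized Transformer classifier learned by gradient descent. arXiv preprint.
\item Kohler, M. and Langer, S. (2021). On the rate of convergence of fully connected deep neural network regression estimates. \emph{Ann. Statist.} 49.
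\item Koltchinskii, V. and Mendelson, S. (2015). Bounding the smallest singular value of a random matrix without concentration. \emph{Int. Math. Res. Not.}
\item Kong, I. and Kim, Y. (2024). Posterior concentrations of fully-connected Bayesian neural networks with general priors on the weights. arXiv preprint.
\item Lee, H., Ayed, F., Jung, P., Lee, J., Yang, H. and Caron, F. (2023). Deep neural networks with dependent weights: Gaussian process mixture limit, heavy tails, sparsity and compressibility. \emph{J. Mach. Learn. Res.} 24. arXiv:2205.08187.
\item Lor\'ia, J. and Bhadra, A. (2025). Deep kernel posterior learning under infinite variance prior weights. \emph{ICLR}. arXiv:2410.01284.
\item Lu, J., Shen, Z., Yang, H. and Zhang, S. (2021). Deep network approximation for smooth functions. \emph{SIAM J. Math. Anal.} 53.
\item Neal, R. M. (1996). \emph{Bayesian Learning for Neural Networks}. Springer.
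\item Nguyen, H. D., Westerhout, J. and Arbel, J. (2026). Sieve-free ReLU Bayesian priors with near-minimax posterior contraction. arXiv:2610.23308.
\item Peluchetti, S., Favaro, S. and Fortini, S. (2020). Stable behaviour of infinitely wide deep neural networks. \emph{AISTATS}.
\item Polson, N. G. and Ro\v{c}kov\'a, V. (2018). Posterior concentration for sparse deep learning. \emph{NeurIPS}.
\item Schmidt-Hieber, J. (2020). Nonparametric regression using deep neural networks with ReLU activation function. \emph{Ann. Statist.} 48.
\item Sell, T. and Singh, S. S. (2023). Trace-class Gaussian priors for Bayesian learning of neural networks with MCMC. \emph{J. R. Stat. Soc. B} 85.
\item Stone, C. J. (1982). Optimal global rates of convergence for nonparametric regression. \emph{Ann. Statist.} 10.
\item Vaintrob, D. and H\"anni, K. (2026). Width-robust learnability in mean-field Bayesian neural networks. arXiv:2607.05735.
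\item Yarotsky, D. (2017). Error bounds for approximations with deep ReLU networks. \emph{Neural Networks} 94.
\item Zhang, T. (2006). From $\eps$-entropy to KL-entropy: analysis of minimum information complexity density estimation. \emph{Ann. Statist.} 34.
\end{list}

\end{document}
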